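\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,total={6in,8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Strongest Hereditary Cutting-Plane Procedures\\ of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A cutting-plane procedure $P\mapsto P'$ is \emph{hereditary} if $F'=P'\cap F$ whenever $F$ is a face of $P$. Cornu\'ejols and Patil showed that the Sherali--Adams and Lasserre hierarchies are hereditary. We prove a converse. Consider any hereditary procedure for mixed 0-1 polyhedra that is monotone, meaning that its cuts remain derivable when variables are added or substituted and when constraints are added. Suppose its closures have linear extended formulations of size $O(m^c)$, where $m$ counts variables and constraints and $c<t+2$. Then, on every polyhedron, all of its cuts are valid for level $t$ of the Sherali--Adams hierarchy. For semidefinite formulations, the same holds with level $t$ of the Lasserre hierarchy. These levels have size $O(m^{t+1})$, so each is the unique strongest monotone hereditary procedure of its size. Second-order and exponential cone formulations give nothing beyond Sherali--Adams. For procedures defined only on polytopes in the unit cube, we identify the strongest one with linear formulations of each polynomial size. Neither heredity nor monotonicity can be dropped.
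\end{abstract}

\section{Introduction}

The hierarchies of \citet{SA90} and \citet{Las01} are the standard general methods for strengthening the linear relaxation of a 0-1 program in polynomial time. Both multiply the constraints by nonnegative polynomials of low degree and linearize the result. A fixed level is a linear or semidefinite program of polynomial size. It is natural to ask whether a different construction could derive stronger cuts with a program of the same size.

The question needs a definition of a cutting-plane procedure that does not prescribe how cuts are found. Write $P'$ for the closure of a polyhedron $P$. One requirement that appears in axiomatic treatments is the \emph{hereditary property},
\[
F'=P'\cap F\qquad\text{for all faces $F$ of $P$.}
\]
Another is \emph{monotonicity}: a cut derived from a system of constraints can still be derived when that system is part of a larger one. We show that these two requirements suffice to answer the question. Under them the two hierarchies cannot be improved by a single cut, on any polyhedron, without raising the exponent of the size by a full unit.

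\subsection{Literature Review}

\citet{PS10} and \citet{DP14} include forms of the hereditary property among their axioms for cutting-plane procedures, and use these axioms to bound ranks. \citet{CP26} study the property itself. They establish it for the split, lift-and-project, Lov\'asz--Schrijver, Sherali--Adams and Lasserre closures, and refute it for several others. Their conditions are sufficient ones, and they do not limit how strong a hereditary procedure can be.

Particular lift-and-project operators are compared by \citet{Lau03} and \citet{AT16}. Polynomial size alone does not make the classical hierarchies optimal. The operator of \citet{BZ04} adapts its variables to the instance, and on some instances it outperforms every fixed level of the Sherali--Adams hierarchy. Other formulations adapted to the instance are given by \citet{Mas20}, \citet{FHW21} and \citet{EFRW26}.

The closest earlier results are due to \citet{CLRS16} and \citet{LRS15}. They prove that, for approximating constraint satisfaction problems, linear and semidefinite programs of polynomial size are no better in the worst case than fixed levels of the two hierarchies. \citet{KMR17} and \citet{KL26} obtain stronger quantitative bounds. In that model all instances of a given size share one feasible region, and only the objective varies. In our setting the constraints are arbitrary, the formulation may depend on them in any way, and the comparison is made polyhedron by polyhedron at the exact level. We use the method of \citet{LRS15} in Section~\ref{sec:pattern}.

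\subsection{Our Contributions and Outline}

The main result is Theorem~\ref{thm:main}. Let $m$ denote the number of variables and constraints of $P$. For every monotone hereditary procedure on mixed 0-1 polyhedra, every integer $t\ge0$ and every $c<t+2$,
\begin{align*}
\text{linear formulations of size $O(m^c)$}&\quad\Longrightarrow\quad SA_t(P)\subseteq P'\ \text{ for all $P$},\\
\text{semidefinite formulations of size $O(m^c)$}&\quad\Longrightarrow\quad La_t(P)\subseteq P'\ \text{ for all $P$}.
\end{align*}
The relaxations $SA_t$ and $La_t$ are themselves monotone and hereditary, and have size $O(m^{t+1})$. The theorem therefore characterizes every level of both hierarchies without mentioning polynomials or moments. The first implication also holds for formulations with arbitrary convex constraints, each involving a bounded number of linear forms.

The second result, Theorem~\ref{thm:pure}, concerns procedures that are defined only when all variables are binary. There the strongest procedure with linear formulations of size $O(m^d)$ is the one that multiplies $d$ constraints together.

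Section~\ref{sec:defs} gives the definitions. Section~\ref{sec:pattern} proves a lower bound for pattern matrices with the exact exponent. Section~\ref{sec:elastic} contains the main construction. It builds a polyhedron with few constraints that maps into a given one in many ways, and turns a small formulation of its closure into a low-degree derivation of each cut of the given polyhedron. This works when all equations can be violated at a price. Section~\ref{sec:main} uses the hereditary property to pass to arbitrary polyhedra. Section~\ref{sec:examples} shows that both hypotheses are needed.

\subsection{Notation}

A \emph{mixed 0-1 polyhedron} is a rational polyhedron $P\subseteq[0,1]^n\times\R^p$, possibly unbounded, with binary variables $x$ and continuous variables $y$. Its feasible set is $S(P):=P\cap(\{0,1\}^n\times\R^p)$. We write $[k]:=\{1,\dots,k\}$, and $|a|$ for the sum of the entries of a nonnegative vector $a$. Expectations are taken with respect to uniform distributions.

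Let $W$ be a finite subset of a product set. A \emph{$T$-junta} is a function on $W$ that depends only on the coordinates in $T$. For a family $\cT$ of sets of coordinates that is closed under taking subsets, define
\begin{align*}
\cJ_\cT(W)&:=\Big\{\textstyle\sum_{T\in\cT}\phi_T:\ \phi_T\text{ is a nonnegative $T$-junta}\Big\},\\
\Sigma_\cT(W)&:=\Big\{\big\|\textstyle\sum_{T\in\cT}\phi_T\big\|^2:\ \phi_T\text{ is a $T$-junta with values in a Hilbert space}\Big\}.
\end{align*}
The first cone is finitely generated, and the second consists of the sums of squares from a subspace of $\R^W$. Both are therefore closed. We use the subscript $d$ when $\cT$ consists of the sets of size at most $d$, and we omit $W$ when $W=\{0,1\}^n$. On 0-1 vectors, $\cJ_d$ is generated by the products of at most $d$ \emph{literals} $x_i$ and $1-x_i$, and $\Sigma_d$ by the squares of polynomials of degree at most $d$.

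A function $\phi$ on a finite product set has an \emph{orthogonal decomposition} $\phi=\sum_T\phi_T$ (the Efron--Stein decomposition), where $\phi_T:=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\E[\phi\mid\text{coordinates in }T']$. The terms are pairwise orthogonal and $\phi_T$ is a $T$-junta. If $\phi$ is a sum of juntas on sets in $\cT$, then $\phi_T=0$ for $T\notin\cT$.

\section{Monotone Procedures and Their Formulations}\label{sec:defs}

\subsection{Monotonicity}

A \emph{procedure} assigns to every mixed 0-1 polyhedron $P$ a closed convex set $P'$ with $S(P)\subseteq P'\subseteq P$. Equivalently, $P'$ is obtained from $P$ by adding linear inequalities that are valid for $S(P)$.

A \emph{substitution} from $Q$ into $P$ is an affine map $\varphi$ with $\varphi(Q)\subseteq P$ that sets the binary variables of $P$ equal to distinct binary variables of $Q$. The procedure is \emph{monotone} if
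\[
\varphi(Q')\subseteq P'\qquad\text{for every substitution $\varphi$ from $Q$ into $P$.}
\]
Thus a cut survives when we rename variables, replace continuous variables by affine expressions, and add variables or constraints. For example, the split and lift-and-project closures are monotone, because a disjunction for $P$ pulls back to a disjunction of the same kind for $Q$.

\subsection{Local and Semidefinite Formulations}

Let $\pi,\mu,\mu_1,\dots,\mu_r$ be affine maps on a finite-dimensional affine space. We consider two kinds of formulations of a convex set $K$.
\begin{enumerate}
\item A \emph{local formulation} of size $r$ and width $\beta$ is a representation
\[
K=\{\pi(\xi):\mu_i(\xi)\in K_i\text{ for }i\in[r]\}
\]
with convex sets $K_i\subseteq\R^\beta$.
\item A \emph{semidefinite formulation} of size $r$ is a representation $K=\{\pi(\xi):\mu(\xi)\succeq0\}$, where $\mu$ takes values in the symmetric $r\times r$ matrices.
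\end{enumerate}
A linear program with $r$ inequalities is local of width 1. Second-order cone and exponential cone programs can be written with width 3. Throughout, the width is an arbitrary constant.

A procedure \emph{admits formulations of size $O(m^c)$} if, for every $P$ described with at most $m$ variables and constraints in total, some set $K$ with
\[
S(P)\subseteq K\subseteq P'
\]
has a formulation of size $O(m^c)$. We do not require that $K=P'$, or that the formulation be computable.

We treat the two kinds together. The symbol $\cC$ stands for $\cJ$ in the \emph{local case} and for $\Sigma$ in the \emph{semidefinite case}. A \emph{factorization of size $r$} of a matrix $M$ is, in the local case, an expression of $M$ as a sum of $r$ nonnegative matrices of rank at most $\beta+1$. In the semidefinite case it is an expression $M(\alpha,X)=\tr(A_\alpha B_X)$ with positive semidefinite $r\times r$ matrices. The next lemma is a form of the factorization theorem \citep{Yan91,GPT13,FMPTW15}.

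\begin{lemma}\label{lem:factor}
Let $K$ have a formulation of size $r$. Take finitely many points $v_X\in K$ and finitely many affine functions $f_\alpha$ that are nonnegative on $K$. Then the matrix $(f_\alpha(v_X))$ has a factorization of size $r+1$.
\end{lemma}

\begin{proof}
Choose feasible points $\xi_X$ with $\pi(\xi_X)=v_X$. In the local case, shrink each $K_i$ to the convex hull of the points $\mu_i(\xi_X)$. Farkas' lemma then gives $f_\alpha\circ\pi=a_0+\sum_ia_i\circ\mu_i$, where $a_0\ge0$ is a constant and $a_i$ is an affine function on $\R^\beta$ that is nonnegative on $K_i$.

In the semidefinite case, restrict $\xi$ to the affine hull of the feasible set, and restrict $\mu(\xi)$ to the range of a feasible matrix of maximum rank. The formulation becomes strictly feasible, so duality gives $f_\alpha(\pi(\xi))=a_0+\tr(A\mu(\xi))$ with $a_0\ge0$ and $A\succeq0$. In both cases, evaluate at the points $\xi_X$.
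\end{proof}

\subsection{The Sherali--Adams and Lasserre Hierarchies}

Let $P$ be described by affine inequalities $s_\ell(x,y)\ge0$, including the bounds on $x$. Consider the functions on $\{0,1\}^n\times\R^p$ that are affine in $y$. A \emph{level-$t$ functional} for $P$ is a linear functional $L$ on this space such that
\[
L(1)=1,\qquad L(\sigma)\ge0\ \ (\sigma\in\cC_{t+1}),\qquad L(\sigma s_\ell)\ge0\ \ (\sigma\in\cC_t,\ \text{all }\ell).
\]
Here $\sigma$ depends only on $x$. Let $H_t(P)$ be the set of points $(L(x),L(y))$ obtained from such functionals.

In the local case $H_t(P)$ is the Sherali--Adams relaxation $SA_t(P)$. In the semidefinite case it is the Lasserre relaxation $La_t(P)$. The levels are numbered as in \citet{Lau03} and \citet{CP26}, who define $La_t$ for $p=0$. For $p>0$ we use multipliers in the binary variables only, as is usual for $SA_t$. Note that $La_t(P)\subseteq SA_t(P)\subseteq P$. Also $H_0(P)=P$, as one sees by taking $L$ to be the expectation under any distribution with the desired mean.

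The hereditary part of the next lemma is due to \citet{CP26}, apart from the continuous variables in $La_t$.

\begin{lemma}\label{lem:hier}
For each $t\ge0$, $H_t$ is a monotone hereditary procedure. It admits formulations of size $O(m^{t+1})$, which are linear in the local case.
\end{lemma}

\begin{proof}
The set $H_t(P)$ is convex, and point evaluations show that it contains $S(P)$. There are $O(m^t)$ products of at most $t$ literals, and they span the polynomials of degree at most $t$. This gives the size bound.

If a level-$t$ functional $L$ exists, then $P\ne\emptyset$, and Farkas' lemma shows that $L(\sigma s)\ge0$ for all $\sigma\in\cC_t$ and all inequalities $s\ge0$ valid for $P$. Hence $H_t(P)$ does not depend on the description of $P$. It also follows that a substitution $\varphi$ from $Q$ into $P$ turns a functional $L$ for $Q$ into the functional $\psi\mapsto L(\psi\circ\varphi)$ for $P$. This proves monotonicity.

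For each $\sigma\in\cC_t$ there is a constant $C_\sigma$ with $C_\sigma-\sigma\in\cC_t$. This is clear for $\cJ_t$. For $\Sigma_t$, write $\sigma=v^\top Bv$, where $v$ lists the $\pm1$ parity functions of at most $t$ variables, and note that $v^\top v$ is constant. Consequently
\begin{equation}\label{eq:unit}
0\le L(\sigma s)\le C_\sigma L(s)\qquad\text{for $\sigma\in\cC_t$ and $s\ge0$ valid for $P$.}
\end{equation}
Let $F=P\cap\{s=0\}$ be a face. If the point of $L$ lies in $F$, then $L(\sigma s)=0$ by \eqref{eq:unit}, so $L$ is a functional for $F$. Thus $H_t(P)\cap F\subseteq H_t(F)$, and the other inclusion follows from monotonicity.

It remains to see that $H_t(P)$ is closed. Take functionals whose points converge. They are bounded at each $\sigma\in\cC_{t+1}$, and by \eqref{eq:unit} at each $\sigma s_\ell$ with $\sigma\in\cC_t$. A subsequence converges on the span of these functions and the coordinates. Any linear extension of the limit is a level-$t$ functional.
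\end{proof}

\section{Factorizations of Pattern Matrices}\label{sec:pattern}

Let $\Omega=\Omega_1\times\dots\times\Omega_k$ be a finite set, let $g:\Omega\to\R_+$, and let $\omega_1,\dots,\omega_k$ be positive integers. For $q\ge1$, the \emph{pattern matrix} $M_q$ has a row for each $\alpha\in\prod_i[q^{\omega_i}]$ and a column for each array $X=(X_{ia})$ with $X_{ia}\in\Omega_i$, $i\in[k]$, $a\in[q^{\omega_i}]$. Its entries are
\[
M_q(\alpha,X):=g(X_\alpha),\qquad\text{where }X_\alpha:=(X_{1\alpha_1},\dots,X_{k\alpha_k}).
\]
The proof below follows the plan of \citet{LRS15}: replace the column factors by a function of low degree, and then restrict it at random. Their Theorem~1.8 loses a factor of about two in the exponent. We need the exact exponent, unequal weights and local factorizations, so we give a full argument.

\begin{lemma}\label{lem:pattern}
Let $\gamma\ge0$ and $\cT:=\{T\subseteq[k]:\sum_{i\in T}\omega_i\le\gamma\}$. If $M_q$ has a factorization of size $r=O(q^\gamma)$ as $q\to\infty$, then $g\in\cC_\cT(\Omega)$.
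\end{lemma}

\begin{proof}
We may assume $g\le1$. Suppose $g\notin\cC_\cT(\Omega)$. By separation there are $D:\Omega\to[-1,1]$ and $\eps>0$ with
\begin{equation}\label{eq:sep}
\E[Dg]=16\eps,\qquad \E[D\sigma]\le0\quad\text{for all }\sigma\in\cC_\cT(\Omega).
\end{equation}
Constants in this proof may depend on everything except $q$.

\smallskip\noindent\emph{Step 1: normalization.} We find positive semidefinite matrices $A_\alpha$ of order $r'=O(r)$, diagonal in the local case, such that
\begin{equation}\label{eq:norm}
\E_\alpha A_\alpha\preceq I,\qquad \|A_\alpha\|=O(r),\qquad \E_X\lambda^+(Z(X))\ge4\eps.
\end{equation}
Here $Z(X):=\E_\alpha[D(X_\alpha)A_\alpha]$, and $\lambda^+$ is the positive part of the largest eigenvalue.

In the semidefinite case, start from $g(X_\alpha)=\tr(A_\alpha B_X)$. After restricting to the range of $\E_\alpha A_\alpha$ and applying a congruence, we have $\E_\alpha A_\alpha=I$. Then $\tr B_X=\E_\alpha g(X_\alpha)\le1$. At least half of the rows satisfy $\tr A_\alpha\le2r$. Replace $A_\alpha$ by $0$ in the other rows. Since $X_\alpha$ is uniform on $\Omega$ for each fixed $\alpha$, we get $\E_X\tr(Z(X)B_X)\ge8\eps$, which gives \eqref{eq:norm}.

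In the local case, write each nonzero column $X$ of the $i$th summand as $b_i(X)a_{iX}(\alpha)$, where $a_{iX}\ge0$ has mean 1. Then $\sum_ib_i(X)\le1$. For fixed $i$, the functions $a_{iX}$ span a space of dimension at most $\beta+1$. Choose among them a basis of maximum volume. By Cramer's rule, every $a_{iX}$ has coordinates in $[-1,1]$ in this basis. This has two consequences. First, $\E_\alpha\max_{i,X}a_{iX}(\alpha)\le(\beta+1)r$. Second, there is a set $\mathcal N$ of $O(r)$ of the functions $a_{iX}$ such that each $a_{iX}$ satisfies $\E_\alpha|a_{iX}-a|\le4\eps$ for some $a\in\mathcal N$. Call $\alpha$ \emph{good} if $\max_{i,X}a_{iX}(\alpha)\le2(\beta+1)r$. Let $A_\alpha:=\operatorname{diag}(a(\alpha))_{a\in\mathcal N}$ for good $\alpha$, and $A_\alpha:=0$ otherwise. At least half of the rows are good, so
\[
8\eps\le\E_X\sum_ib_i(X)\,\E_\alpha\big[\mathbf 1_{\text{good}}(\alpha)D(X_\alpha)a_{iX}(\alpha)\big]\le\E_X\lambda^+(Z(X))+4\eps .
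\]

\smallskip\noindent\emph{Step 2: a column factor of low degree.} We have $-I\preceq Z\preceq I$. By \eqref{eq:norm}, $Z$ has an eigenvalue at least $2\eps$ with probability at least $2\eps$. For $Y:=(I+Z)^\nu$, summing over the eigenvalues gives
\[
\E_X\tr\big((Z-\eps I)Y^2\big)\ge2\eps^2(1+2\eps)^{2\nu}-2r'(1+\eps)^{2\nu}.
\]
This is positive for some integer $\nu=O(\log q)$. Scale $Y$ so that $\E_X\tr Y^2=1$. Then
\begin{equation}\label{eq:corr}
\E_\alpha\E_X\big[D(X_\alpha)\tr(A_\alpha Y(X)^2)\big]\ge\eps .
\end{equation}

\smallskip\noindent\emph{Step 3: restriction.} Call a set $J$ of positions $(i,a)$ \emph{light} for $\alpha$ if $\{i:(i,\alpha_i)\in J\}\in\cT$, and \emph{heavy} otherwise. Every set outside $\cT$ has weight at least $\lfloor\gamma\rfloor+1$. Hence a fixed $J$ with $|J|\le2k\nu$ is heavy with probability at most
\[
\eta:=2^k(2k\nu)^kq^{-\lfloor\gamma\rfloor-1},\qquad\text{and}\qquad r\eta\to0 .
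\]

In the local case, the identity $I+Z=(I-\E_\alpha A_\alpha)+\E_\alpha[(1+D(X_\alpha))A_\alpha]$ shows that $Y^2=\sum_JY_J$, where $|J|\le2k\nu$ and $Y_J$ is a $J$-junta whose values are nonnegative diagonal matrices. Fix $\alpha$ and the entries of $X$ outside $X_\alpha$. If $J$ is light, then $\tr(A_\alpha Y_J)$ lies in $\cJ_\cT(\Omega)$ as a function of $X_\alpha$. By \eqref{eq:sep}, its contribution to \eqref{eq:corr} is nonpositive. The heavy terms contribute at most $O(r)\,\eta\sum_J\E_X\tr Y_J=o(1)$. This contradicts \eqref{eq:corr}.

In the semidefinite case, let $Y=\sum_JY_J$ be the orthogonal decomposition, in which $|J|\le k\nu$. For each $\alpha$, split it as $Y=Y_\alpha^{\rm light}+Y_\alpha^{\rm heavy}$. In the Frobenius norm, \eqref{eq:norm} and orthogonality give
\[
\E_\alpha\E_X\|A_\alpha^{1/2}Y\|^2\le1,\qquad \E_\alpha\E_X\|A_\alpha^{1/2}Y_\alpha^{\rm heavy}\|^2\le O(r)\,\eta=o(1).
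\]
So the left side of \eqref{eq:corr} changes by $o(1)$ when $\tr(A_\alpha Y^2)=\|A_\alpha^{1/2}Y\|^2$ is replaced by $\|A_\alpha^{1/2}Y_\alpha^{\rm light}\|^2$. Once $\alpha$ and the entries outside $X_\alpha$ are fixed, the latter function lies in $\Sigma_\cT(\Omega)$. By \eqref{eq:sep} the new expectation is nonpositive, which again contradicts \eqref{eq:corr}.
\end{proof}

\section{Monotone Procedures on Elastic Polyhedra}\label{sec:elastic}

We call a mixed 0-1 polyhedron \emph{elastic} if it has the form
\begin{equation}\label{eq:elastic}
P=\{(x,z)\in[0,1]^n\times\R^p_+:Ax+Gz=b\},
\end{equation}
where the data are integral and every unit vector and its negative are columns of $G$. Then every integer vector equals $G\rho$ for some integer vector $\rho\ge0$.

Throughout this section, $d\ge1$ is an integer and $P\mapsto P'$ is a monotone procedure that admits formulations of size $O(m^c)$, where $0\le c<d+1$. We show that $H_{d-1}(P)\subseteq P'$ for every elastic $P$. The hereditary property is not used yet.

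\subsection{A Polyhedron with Many Substitutions}

Let $P$ be elastic, and let $f$ be an affine function that is nonnegative on $P'$. Write $w=(x,z)\in\R^V$ and $\bar A:=(A\ G)$. Fix a finite set $W$ of integer points of $P$ and a point $w^0\in W$. Choose a positive integer $\omega$ such that
\[
\gamma:=(\omega+1)c<\omega(d+1),
\]
and set
\[
\kappa:=\lfloor\gamma\rfloor,\qquad N:=2^{|V|+1}\kappa+1,\qquad \Lambda:=\{\lambda\in\Z^V:\bar A\lambda=0\}.
\]

We will make $q^\omega$ copies of each variable of $P$, in such a way that every choice of one copy per variable gives a substitution into $P$. Linking the copies to one another directly would take too many constraints. Instead we split each variable into $N$ additive shares and impose the equations on the shares, of which only $q$ copies are made. The device comes from additive secret sharing \citep{Ben86}: a few random shares reveal almost nothing about their sum.

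A \emph{sharing} is a matrix $u$ with rows $u_1,\dots,u_N\in\Lambda$ such that $w(u):=w^0+\sum_hu_h$ lies in $W$. It is \emph{$U$-bounded} if its entries lie in $[-U,U]$. A \emph{$(T,R)$-junta} is a function of $u$ that depends only on the columns in $T\subseteq V$ and the rows in $R\subseteq[N]$. From now on, $(T,R)$ ranges over the pairs with $|T|\le d$ and $|R|\le\kappa$.

\begin{lemma}\label{lem:shares}
For every integer $U\ge1$ there are $(T,R)$-juntas $\phi_{T,R}$ on the $U$-bounded sharings with the following properties.
\begin{enumerate}
\item[(a)] In the local case, $\phi_{T,R}\ge0$ and $f(w(u))=\sum\phi_{T,R}(u)$.
\item[(b)] In the semidefinite case, $f(w(u))=\|\sum\phi_{T,R}(u)\|^2$ and $\|\phi_{T,R}(u)\|=O(\sqrt U)$, with a constant independent of $u$ and $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a polyhedron $Q_q$. For $v\in V$ and $a\in[q^\omega]$, it has a variable $w^{va}$ with the same type and bounds as $w_v$, and a free continuous vector $\tilde u^{va}\in\R^N$. For $h\in[N]$ and $a'\in[q]$, it has a free continuous vector $u^{ha'}\in\R^V$. For each $(v,a,h,a')$, it has continuous variables $\delta^+_{vaha'},\delta^-_{vaha'}\ge0$. The constraints are
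\begin{equation}\label{eq:Q}
w^{va}=w^0_v+\sum_{h}\tilde u^{va}_h,\qquad \bar Au^{ha'}=0,\qquad \tilde u^{va}_h-u^{ha'}_v=\delta^+_{vaha'}-\delta^-_{vaha'} .
\end{equation}
There are $O(q^{\omega+1})$ variables and constraints. So some $K$ with $S(Q_q)\subseteq K\subseteq Q_q'$ has a formulation of size $O(q^\gamma)$.

Let $\alpha$ select an index $\alpha_v\in[q^\omega]$ for each $v$ and an index $\alpha_h\in[q]$ for each $h$. Write $w^\alpha:=(w^{v\alpha_v})_{v\in V}$ and $\delta^\pm_{vh}:=\delta^\pm_{v\alpha_vh\alpha_h}$. With $\bar A_v$ denoting column $v$ of $\bar A$, the equations \eqref{eq:Q} give
\[
\bar Aw^\alpha=b+\sum_{v,h}(\delta^+_{vh}-\delta^-_{vh})\bar A_v .
\]
Since $P$ is elastic, there are vectors $\rho_v^\pm\in\R^V_+$, supported on the continuous variables, with $\bar A\rho_v^\pm=\mp\bar A_v$. Hence
\[
\varphi_\alpha:=w^\alpha+\sum_{v,h}\big(\delta^+_{vh}\rho^+_v+\delta^-_{vh}\rho^-_v\big)
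\]
is a substitution from $Q_q$ into $P$. By monotonicity, $f\circ\varphi_\alpha\ge0$ on $K$.

Let $\Omega_v$ be the set of integer vectors $\tilde u\in[-U,U]^N$ for which $w^0_v+\sum_h\tilde u_h$ satisfies the bounds on $w_v$. Let $\Omega_h:=\Lambda\cap[-U,U]^V$. An array $X$ of values $\tilde u^{va}\in\Omega_v$ and $u^{ha'}\in\Omega_h$ determines a point of $S(Q_q)$, in which $\delta^+$ and $\delta^-$ are the positive and negative parts of the differences in \eqref{eq:Q}. The value of $f\circ\varphi_\alpha$ at this point is $g(X_\alpha)$, for a function $g$ on $\Omega:=\prod_v\Omega_v\times\prod_h\Omega_h$ that does not depend on $q$. The coefficients of $f\circ\varphi_\alpha$ do not depend on $U$, so $0\le g\le O(U)$.

Give weight $\omega$ to each $v$ and weight 1 to each $h$. Keeping $U$ fixed and letting $q\to\infty$, Lemmas~\ref{lem:factor} and~\ref{lem:pattern} yield $g\in\cC_\cT(\Omega)$. Here $\cT$ consists of the sets $T\cup R$ with $\omega|T|+|R|\le\gamma$, and these satisfy $|T|\le d$ and $|R|\le\kappa$. In the semidefinite case we have $g=\|\phi\|^2$, and we take as juntas the terms of the orthogonal decomposition of $\phi$. Their norms are at most $2^{|V|+N}\max\sqrt g=O(\sqrt U)$.

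Finally, the columns and rows of a $U$-bounded sharing $u$ form an element of $\Omega$ at which all differences vanish. There $g=f(w(u))$.
\end{proof}

\subsection{Removing the Shares}

We now average over the sharings of each point of $W$. In the semidefinite case it is essential that the bound in Lemma~\ref{lem:shares}(b) grows more slowly than $U$.

\begin{lemma}\label{lem:junta}
The restriction of $f$ to $W$ lies in $\cC_d(W)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the lattice of matrices whose $N$ rows lie in $\Lambda$ and sum to zero. For $\lambda\in\Lambda$, let $\lambda^{(h)}$ be the matrix with $\lambda$ in row $h$ and zeros elsewhere. The sharings of $w\in W$ are the matrices $(w-w^0)^{(1)}+\xi$ with $\xi\in\Gamma$.

Fix a basis of $\Gamma$, with coordinates $\xi_i$. Let $\theta(\xi)$ be proportional to $\prod_i\max\{0,U-|\xi_i|\}$, with $\sum_\xi\theta(\xi)^2=1$. In one variable, this tent function has squared norm of order $U^3$, and its first difference has squared norm $2U$. Hence
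\begin{equation}\label{eq:window}
\|\theta(\cdot+\xi')-\theta\|_2=O(1/U)\qquad\text{for each fixed }\xi'\in\Gamma .
\end{equation}
Below, $\xi$ ranges over the support of $\theta$ and finitely many fixed translates of it. We apply Lemma~\ref{lem:shares} with a bound $O(U)$ that covers all the resulting sharings, and put $\phi^w_{T,R}(\xi):=\phi_{T,R}((w-w^0)^{(1)}+\xi)$.

Let $\Delta_T:=\{w'-w:w,w'\in W,\ w_T=w'_T\}$. If $\lambda\in\Delta_T$ and $h\notin R$, then $\lambda^{(h)}$ vanishes on the columns in $T$ and the rows in $R$. So, for $w,w'\in W$, $\lambda\in\Delta_T$ and $h,h'\notin R$,
\begin{align}
\phi^w_{T,R}(\xi+\lambda^{(h)}-\lambda^{(h')})&=\phi^w_{T,R}(\xi),\label{eq:inv1}\\
\phi^{w'}_{T,R}(\xi+\lambda^{(h)}-\lambda^{(1)})&=\phi^w_{T,R}(\xi)\qquad\text{if }\lambda=w'-w.\label{eq:inv2}
\end{align}

We construct functions $\Psi_{T,R}$ on $W$ with $\Psi_{T,R}\ge0$ and $f=\sum\Psi_{T,R}$ in the local case, and with $f=\|\sum\Psi_{T,R}\|^2$ in the semidefinite case, such that
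\begin{equation}\label{eq:almost}
\|\Psi_{T,R}(w')-\Psi_{T,R}(w)\|\to0\quad\text{as $U\to\infty$, whenever }w_T=w'_T .
\end{equation}
This suffices. Indeed, choose one point of $W$ for each value of $w_T$, and replace $\Psi_{T,R}(w)$ by the value at that point. We obtain $T$-juntas, and thus elements of the closed cone $\cC_d(W)$ that converge to $f$.

\smallskip\noindent\emph{The local case.} Put $\Psi_{T,R}(w):=\sum_\xi\theta(\xi)^2\phi^w_{T,R}(\xi)$. Lemma~\ref{lem:shares}(a) implies $0\le\phi_{T,R}\le\max_Wf$. By \eqref{eq:window} and Cauchy--Schwarz, a fixed translation changes $\theta^2$ by $O(1/U)$ in the $\ell_1$ norm. Now \eqref{eq:inv2} gives \eqref{eq:almost}.

\smallskip\noindent\emph{The semidefinite case.} For a character $\chi$ of $\Gamma$, let
\[
\Phi^w_{T,R}(\chi):=\sum_\xi\theta(\xi)\phi^w_{T,R}(\xi)\overline{\chi(\xi)},\qquad \chi_h(\lambda):=\chi(\lambda^{(h)}-\lambda^{(1)}).
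\]
Each $\chi_h$ is a character of $\Lambda$. We regard $\Phi^w_{T,R}$ as a vector-valued $L^2$ function on the torus of characters of $\Gamma$. By Parseval's identity, $\|\sum\Phi^w_{T,R}\|_{L^2}^2=f(w)$. Translating a function by $\xi'$ multiplies its transform by $\chi(\xi')$. Therefore \eqref{eq:window}--\eqref{eq:inv2} and the bound $\|\phi_{T,R}\|=O(\sqrt U)$ give, for $\lambda\in\Delta_T$ and $h,h'\notin R$,
\begin{align}
\big\|(\chi_h(\lambda)-\chi_{h'}(\lambda))\,\Phi^w_{T,R}\big\|_{L^2}&=O(U^{-1/2}),\label{eq:f1}\\
\big\|\chi_h(\lambda)\Phi^{w'}_{T,R}-\Phi^w_{T,R}\big\|_{L^2}&=O(U^{-1/2})\qquad\text{if }\lambda=w'-w.\label{eq:f2}
\end{align}
Estimate \eqref{eq:f2} is \eqref{eq:almost} up to the phase $\chi_h(\lambda)$. We remove this phase for all pairs $(T,R)$ at once by choosing a suitable row for each $\chi$. Define
\[
\eta_{T,R}(\chi):=\max\big\{|\chi_h(\lambda)-\chi_{h'}(\lambda)|:\lambda\in\Delta_T,\ h,h'\notin R\big\}.
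\]
Let $R_T(\chi)$ be the first set $R$, in a fixed order, that minimizes $\eta_{T,R}(\chi)$. Since $N>2^{|V|}\kappa$, there is a first row $h^*=h^*(\chi)$ outside $\bigcup_TR_T(\chi)$. It is a measurable function of $\chi$. Let $\Psi_{T,R}(w)$ be the $L^2$ function
\[
\chi\longmapsto\chi_{h^*}(w-w^0)\,\Phi^w_{T,R}(\chi).
\]
The phase does not depend on $(T,R)$, so $\|\sum\Psi_{T,R}(w)\|_{L^2}^2=f(w)$.

Let $w_T=w'_T$ and $\lambda:=w'-w$. Given $\chi$, choose $h\notin R\cup R_T(\chi)$, which is possible because $N>2\kappa$. Both $h$ and $h^*$ lie outside $R_T(\chi)$, so
\[
|\chi_{h^*}(\lambda)-\chi_h(\lambda)|\le\eta_{T,R_T(\chi)}(\chi)\le\eta_{T,R}(\chi).
\]
Hence, at every $\chi$, the norm of $\Psi_{T,R}(w')-\Psi_{T,R}(w)$ equals
\[
\big\|\chi_{h^*}(\lambda)\Phi^{w'}_{T,R}-\Phi^w_{T,R}\big\|\le\eta_{T,R}\,\big\|\Phi^{w'}_{T,R}\big\|+\sum_{h\notin R}\big\|\chi_h(\lambda)\Phi^{w'}_{T,R}-\Phi^w_{T,R}\big\| .
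\]
By \eqref{eq:f1} and \eqref{eq:f2}, the right side has $L^2$ norm $O(U^{-1/2})$. This proves \eqref{eq:almost}.
\end{proof}

\subsection{From Juntas to Derivations}

The juntas of Lemma~\ref{lem:junta} may depend on the continuous variables in an arbitrary way. To make this dependence polynomial, we split each continuous variable into many parts and symmetrize. We use the following known facts. Part (a) is Blekherman's expansion; see \citet[Sections 6.1 and 10.1]{FM19}. Part (b) follows from Theorem~3.10 and Lemma~3.12 of the same paper.

\begin{lemma}\label{lem:slice}
Let $\nu\ge2d$. For $0\le a\le d$, let $\mathcal H_a$ be the span of the functions $(\zeta_{i_1}-\zeta_{j_1})\cdots(\zeta_{i_a}-\zeta_{j_a})$ on $\{0,1\}^\nu$, where the $2a$ indices are distinct.
\begin{enumerate}
\item[(a)] A polynomial of degree $d'\le d$ agrees on $\{0,1\}^\nu$ with an element of $\sum_{a+i\le d'}|\zeta|^i\,\mathcal H_a$.
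\item[(b)] The spaces $\mathcal H_0,\dots,\mathcal H_d$ have bases with the following property. For every $z\in\{0,\dots,\nu\}$, under the uniform distribution on $\{\zeta:|\zeta|=z\}$, distinct basis functions are orthogonal, and those in $\mathcal H_a$ have mean square $\binom za\binom{\nu-z}a$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:elastic}
Every elastic polyhedron $P$ satisfies $H_{d-1}(P)\subseteq P'$.
\end{lemma}

\begin{proof}
Let $P$ be as in \eqref{eq:elastic}, and let $f$ be affine and nonnegative on $P'$. Since $P'$ is closed and convex, it suffices to prove $L(f)\ge0$ for every level-$(d-1)$ functional $L$. The polynomials of degree at most $2d$ form a finite-dimensional space. So there is a finite set $W$ of integer points of $P$ such that any of these polynomials that vanishes on $W$ vanishes at all integer points of $P$.

\smallskip\noindent\emph{Step 1: symmetrization.} For large $\nu$, replace each $z_j$ by the sum of the entries of a vector $\zeta_j$ of $\nu$ nonnegative continuous variables. The new polyhedron is elastic, and $z_j=|\zeta_j|$ is a substitution from it into $P$. Hence $f$, written in the new variables, is nonnegative on its closure. Let $W_\nu$ be the set of 0-1 vectors $(x,\zeta)$ that map into $W$. Lemma~\ref{lem:junta} gives $f\in\cC_d(W_\nu)$. We average this representation over the vectors that map to a given $(x,z)\in W$.

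In the local case, a product of $a_j$ positive and $a'_j$ negative literals in distinct entries of $\zeta_j$ averages to a constant multiple of $\binom{z_j}{a_j}\binom{\nu-z_j}{a'_j}$. In the semidefinite case, apply Lemma~\ref{lem:slice}(a) to each block of each monomial. A polynomial of degree at most $d$ becomes a combination of products of basis functions, one from some $\mathcal H_{a_j}$ for each $j$. The coefficients are polynomials in $(x,z)$ of degree at most $d-|a|$. By Lemma~\ref{lem:slice}(b), its mean square is the sum of the squares of these coefficients, weighted by $\prod_j\binom{z_j}{a_j}\binom{\nu-z_j}{a_j}$.

In both cases all terms are nonnegative on $W$, and $\binom{\nu-z_j}{i}/\binom\nu i=1+O(1/\nu)$ on $W$ for $i\le d$. Write $\binom za:=\prod_j\binom{z_j}{a_j}$. Letting $\nu\to\infty$, we see that $f$ is a limit in $\R^W$ of functions
\begin{equation}\label{eq:binom}
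\sum_{|a|\le d}\binom za\sigma_a(x,z).
\end{equation}
In the local case $\sigma_a\in\cJ_{d-|a|}$ depends only on $x$. In the semidefinite case $\sigma_a$ is a sum of squares of polynomials of degree at most $d-|a|$. For each $a$, the possible terms form a closed cone in $\R^W_+$: it is finitely generated, or it consists of the sums of squares from a subspace. A finite sum of closed cones in $\R^W_+$ is closed. So $f$ equals a function \eqref{eq:binom} on $W$. As the degree is at most $2d$, equality holds at all integer points of $P$.

\smallskip\noindent\emph{Step 2: growth.} Since $P$ is elastic, there is an integer vector $\rho$ with positive entries and $G\rho=0$. Take any such $\rho$ and any integer point $(x,z)$ of $P$. For integers $\tau\to\infty$,
\[
0\le\binom{z+\tau\rho}a\sigma_a(x,z+\tau\rho)\le f(x,z+\tau\rho)=O(\tau).
\]
The binomial factor has order $\tau^{|a|}$. The other factor is a polynomial in $\tau$ that is nonnegative on $\R$, so it is zero or has even degree. It is therefore zero when $|a|\ge2$, and constant when $|a|\le1$.

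If $(x,z')$ is another integer point with the same $x$, then $z+\rho=z'+\rho'$ for two such vectors $\rho,\rho'$. Hence $\sigma_a(x,z)=\sigma_a(x,z')$. Choose nonnegative integer vectors with $Gz^0=b$ and $Gz^i=-A_i$, where $A_i$ is column $i$ of $A$, and put $z(x):=z^0+\sum_ix_iz^i$. Then $(x,z(x))$ is an integer point of $P$ for every binary $x$. Replacing $\sigma_a(x,z)$ by $\sigma_a(x,z(x))$ does not raise degrees. We obtain $\sigma_0\in\cC_d$ and $\sigma_1,\dots,\sigma_p\in\cC_{d-1}$ such that
\[
f(x,z)=\sigma_0(x)+\sum_jz_j\sigma_j(x)\qquad\text{at all integer points of $P$.}
\]

\smallskip\noindent\emph{Step 3: the equations.} For fixed binary $x$, the points $z(x)+\rho$ affinely span $\{z:Gz=b-Ax\}$. So there are functions $\mu_i$ on $\{0,1\}^n$ with
\begin{equation}\label{eq:cert}
f(x,z)=\sigma_0(x)+\sum_jz_j\sigma_j(x)+\sum_i\mu_i(x)(Ax+Gz-b)_i\qquad\text{on }\{0,1\}^n\times\R^p .
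\end{equation}
Let column $j$ of $G$ be the $i$th unit vector. Comparing the coefficients of $z_j$ shows that $\mu_i+\sigma_j$ is constant. Thus $\mu_i$ lies in the span of $\cC_{d-1}$, and $L$ vanishes on the last sum in \eqref{eq:cert}. It is nonnegative on the other terms, so $L(f)\ge0$.
\end{proof}

\section{Optimality via the Hereditary Property}\label{sec:main}

\subsection{Mixed 0-1 Procedures}

Every mixed 0-1 polyhedron is the image of a face of an elastic one. The hereditary property carries Lemma~\ref{lem:elastic} to that face, and gives our main result.

\begin{theorem}\label{thm:main}
Let $P\mapsto P'$ be a monotone hereditary procedure, and let $t\ge0$ be an integer. The following are equivalent.
\begin{enumerate}
\item[(a)] The procedure admits local formulations of size $O(m^c)$ for some $c<t+2$.
\item[(b)] $SA_t(P)\subseteq P'$ for every mixed 0-1 polyhedron $P$.
\item[(c)] The procedure admits linear formulations of size $O(m^{t+1})$.
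\end{enumerate}
The same equivalence holds with semidefinite formulations in (a) and (c), and $La_t$ in (b).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hier}, (b) implies (c), with $K=H_t(P)$. Clearly (c) implies (a). Assume (a), and write $P=\{(x,y)\in[0,1]^n\times\R^p:Ax+By\le b\}$ with integral data. The polyhedron
\[
\tilde P:=\{(x,y^+,y^-,z,e):\ x\in[0,1]^n,\ \ y^+,y^-,z,e\ge0,\ \ Ax+By^+-By^-+z-e=b\},
\]
in which only $x$ is binary, is elastic. Let $F$ be its face $e=0$. The map $\varphi:=(x,y^+-y^-)$ is a substitution from $F$ into $P$. Lemma~\ref{lem:elastic} with $d=t+1$, the hereditary property and monotonicity give
\[
\varphi\big(H_t(\tilde P)\cap F\big)\subseteq\varphi(\tilde P'\cap F)=\varphi(F')\subseteq P' .
\]
It remains to show that the set on the left contains $H_t(P)$. Let $L$ be a level-$t$ functional for $P$. Choose $C\ge0$ so large that $L(\sigma y_j)+C\,\E\sigma\ge0$ for all $j$ and all nonnegative functions $\sigma$ on $\{0,1\}^n$. It suffices to ensure this for the $2^n$ indicator functions of points. For every function $\sigma$ of $x$, define
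\begin{gather*}
\tilde L(\sigma):=L(\sigma),\qquad \tilde L(\sigma y^+_j):=L(\sigma y_j)+C\,\E\sigma,\qquad \tilde L(\sigma y^-_j):=C\,\E\sigma,\\
\tilde L(\sigma z_i):=L\big(\sigma\,(b-Ax-By)_i\big),\qquad \tilde L(\sigma e_i):=0 .
\end{gather*}
Then $\tilde L$ vanishes on the product of any $\sigma$ with an equation of $\tilde P$. It is nonnegative on $\cC_{t+1}$ and on the products of $\cC_t$ with the bounds of $\tilde P$. So it is a level-$t$ functional for $\tilde P$. Its point lies in $F$, and $\varphi$ maps that point to $(L(x),L(y))$.
\end{proof}

Together with Lemma~\ref{lem:hier}, the theorem says that among the monotone hereditary procedures of size $O(m^{t+1})$ there is one whose closures are contained in those of all the others. It is $SA_t$ for linear or local formulations, and $La_t$ for semidefinite ones. Taking $t=0$ gives the following.

\begin{corollary}[Subquadratic size]
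A monotone hereditary procedure that admits local or semidefinite formulations of size $O(m^c)$ with $c<2$ generates no cuts: $P'=P$ for all $P$.
\end{corollary}

The theorem also turns a single polyhedron on which a procedure beats $La_t$ into a lower bound on the size of its formulations. We illustrate this with the cropped cube
\[
P_n:=\{x\in[0,1]^n:\|x-v\|_1\ge2^{-n}\text{ for all }v\in\{0,1\}^n\},
\]
a polytope without 0-1 points. The next fact is known \citep{KLM17,AT18}.

\begin{lemma}\label{lem:cropped}
$La_{n-1}(P_n)\ne\emptyset$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $L$ be the average over $\{0,1\}^n$. A polynomial $\psi$ of degree less than $n$ satisfies $\sum_x(-1)^{|x|}\psi(x)=0$, so $\psi(v)^2\le(2^n-1)\sum_{x\ne v}\psi(x)^2$. Hence
\[
\sum_x(\|x-v\|_1-2^{-n})\psi(x)^2\ge-2^{-n}\psi(v)^2+(1-2^{-n})\sum_{x\ne v}\psi(x)^2\ge0 .
\]
The remaining conditions on $L$ involve only nonnegative functions.
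\end{proof}

Let $\operatorname{LP}^t$ denote $t$ rounds of the lift-and-project closure of \citet{BCC93}. Its standard linear formulation has size $O(m^{t+1})$. This exponent is optimal, even for semidefinite formulations of any stronger relaxation.

\begin{corollary}[Lift-and-project closure]
For $t\ge1$ and $c<t+1$, the procedure $\operatorname{LP}^t$ admits neither local nor semidefinite formulations of size $O(m^c)$.
\end{corollary}

\begin{proof}
The procedure is monotone, and it is hereditary by \citet[Corollary~2]{CP26}. If it admitted such formulations, Theorem~\ref{thm:main} would give $La_{t-1}(P_t)\subseteq\operatorname{LP}^t(P_t)$. But $t$ rounds reach the integer hull in dimension $t$, so $\operatorname{LP}^t(P_t)=\emptyset$. This contradicts Lemma~\ref{lem:cropped}.
\end{proof}

\subsection{Pure Binary Procedures}

The conclusion of Theorem~\ref{thm:main} covers polytopes in $[0,1]^n$, but its hypotheses involve continuous variables. This matters for the Chv\'atal closure, which is hereditary in the pure case and not in the mixed case \citep{CP26}. We call a procedure \emph{pure} if it is defined only for $p=0$. All definitions are then restricted to this case, and substitutions are coordinate projections.

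For a polytope $P\subseteq[0,1]^n$ with constraints $s_\ell\ge0$, including the bounds, let $RLT_d(P)$ be the set of points $L(x)$, where $L$ is a linear functional on the functions on $\{0,1\}^n$ such that
\[
L(1)=1,\qquad L(s_{\ell_1}\cdots s_{\ell_k})\ge0\quad\text{for all $k\le d$ and all }\ell_1,\dots,\ell_k .
\]
Products of this kind are used by \citet{LS91} and \citet{SAD98}.

\begin{theorem}\label{thm:pure}
Let $d\ge1$. Then $RLT_d$ is a monotone hereditary pure procedure with linear formulations of size $O(m^d)$. Every monotone hereditary pure procedure that admits local formulations of size $O(m^c)$ with $c<d+1$ satisfies $RLT_d(P)\subseteq P'$ for all rational polytopes $P\subseteq[0,1]^n$.
\end{theorem}

\begin{proof}
The set $RLT_d(P)$ is a polytope, and the size bound and monotonicity follow as in Lemma~\ref{lem:hier}. If $0\le s_i\le C$ on $P$, the identity
\[
C^k-s_1\cdots s_k=\sum_{i=1}^kC^{k-i}(C-s_i)s_1\cdots s_{i-1}
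\]
gives $0\le L(s\,s_1\cdots s_k)\le C^kL(s)$ for $k<d$ and valid $s\ge0$. This replaces \eqref{eq:unit} and proves the hereditary property. Now let $P\mapsto P'$ be a procedure as in the statement.

We first claim the following. Let $P^*=\{w\in[0,1]^V:\bar Aw=b\}$ have a nonempty set $W$ of 0-1 points, and let $f$ be affine and nonnegative on $(P^*)'$. Then $f\in\cJ_d(W)$.

Fix $\eps>0$ and $U$, and form $Q_q$ from $P^*$ as in \eqref{eq:Q}. Write each entry of the vectors $u$ and $\tilde u$ as $-U$ plus a sum of $2U$ new binary variables, and each $\delta^\pm$ as a sum of $2U$ new binary variables. All variables of $Q_q$ are now binary, and for fixed $U$ its size is still $O(q^{\omega+1})$. In $Q_1$, let $\delta$ be the sum of all the $\delta^\pm$, and let $F$ be the face $\delta=0$. The coordinates $w$ project $F$ into $P^*$, so $f\ge0$ on $F'=Q_1'\cap F$. As $Q_1'$ is compact, $f+\eps+C\delta\ge0$ on $Q_1'$ for some $C$. Each $\alpha$ defines a coordinate projection from $Q_q$ into $Q_1$. We pull this inequality back along it and use the result in place of $f\circ\varphi_\alpha$. The proof of Lemma~\ref{lem:shares} then gives part (a) of that lemma for $f+\eps$. The local case of Lemma~\ref{lem:junta} uses nothing else, so $f+\eps\in\cJ_d(W)$. Letting $\eps\to0$ proves the claim.

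Now let $P$ have constraints $s_\ell\ge0$ with integer coefficients, and let $C$ be an integer with $|s_\ell|\le C$ on the cube. Put
\[
\tilde s_\ell(x,e):=s_\ell(x)+C|e|,\qquad \tilde P:=\{(x,e)\in[0,1]^n\times[0,1]^{d+1}:\tilde s_\ell\ge0\text{ for all }\ell\}.
\]
Let $f$ be affine and nonnegative on $\tilde P'$. For a large integer $k$, add binary vectors $\zeta_\ell$ of length $k^2$ and the equations $|\zeta_\ell|=k\tilde s_\ell(x,e)$. These equations and the bounds define a polytope $P^*$ that projects into $\tilde P$, so the claim applies to $f$. Averaging over $\zeta$, as in Step~1 of Lemma~\ref{lem:elastic}, expresses $f$ on $S(\tilde P)$ as a nonnegative combination of functions
\[
\sigma(x,e)\prod_\ell\binom{k\tilde s_\ell}{a_\ell}\binom{k^2-k\tilde s_\ell}{a'_\ell},
\]
where $a'_\ell\le d$ and $\sigma$ is a product of at most $d-|a|$ literals. On $S(\tilde P)$, such a function equals $\sigma\prod_\ell\tilde s_\ell^{a_\ell}$ up to a positive constant and a factor $1+O(1/k)$. Letting $k\to\infty$, we find that $f$ agrees on $S(\tilde P)$ with a nonnegative combination of these finitely many products.

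Both sides have degree at most $d$, and they agree at every 0-1 point with $e\ne0$. The alternating sum of a polynomial of degree at most $d$ over $e\in\{0,1\}^{d+1}$ is zero, so they also agree at $e=0$ for every binary $x$. Hence $f(x,0)\ge0$ on $RLT_d(P)$. Since $f$ was arbitrary,
\[
RLT_d(P)\times\{0\}\subseteq\tilde P'\cap(P\times\{0\})=(P\times\{0\})' .
\]
Projecting onto $x$ and using monotonicity gives $RLT_d(P)\subseteq P'$.
\end{proof}

\section{Procedures That Escape the Hierarchies}\label{sec:examples}

Each of the following procedures satisfies one of the two hypotheses of Theorem~\ref{thm:main} and has linear formulations of size $O(m)$. Neither is dominated by any fixed level of the Lasserre hierarchy.

\begin{example}[Without the hereditary property]
Let $P':=\emptyset$ if $S(P)=\emptyset$, and $P':=P$ otherwise.
\end{example}

This procedure is monotone, because a substitution from $Q$ into $P$ maps $S(Q)$ into $S(P)$. For every $t$ we have $P_{t+1}'=\emptyset$, whereas $La_t(P_{t+1})\ne\emptyset$ by Lemma~\ref{lem:cropped}.

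\begin{example}[Without monotonicity]
Let $P':=\conv\{(x,y)\in P:|x|\le\lfloor n/2\rfloor\text{ or }|x|\ge\lfloor n/2\rfloor+1\}$.
\end{example}

This procedure uses one split in each dimension, so it is hereditary by \citet[Theorem~1]{CP26}. The disjunctive formulation of \citet{Bal79} describes $P'$ in size $O(m)$. For odd $n$, the closure of $P=\{x\in[0,1]^n:|x|=n/2\}$ is empty. By the knapsack lower bound of \citet{Gri01}, $La_t(P)\ne\emptyset$ for every fixed $t$ once $n$ is large.

\section{Concluding Remarks}

The hereditary property is usually regarded as a tool for induction on faces. We have shown that it also limits strength. Combined with monotonicity, it determines the best cuts that a formulation of a given polynomial size can deliver, and these are exactly the Sherali--Adams or Lasserre cuts of the matching level. A general mixed 0-1 procedure with formulations of polynomial size can go beyond all fixed levels only by giving up one of the two properties.

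Two questions are not settled here. The first is the semidefinite counterpart of Theorem~\ref{thm:pure}. In its proof the penalty coefficient $C$ depends on $U$, so the bound of Lemma~\ref{lem:shares}(b) is not available. The second concerns levels that grow with the dimension. Our argument keeps $P$ and $t$ fixed while several parameters tend to infinity, and it gives no comparison for formulations of superpolynomial size.

\begin{thebibliography}{99}\small

\bibitem[Au and Tun\c{c}el(2016)]{AT16} Y.~H. Au and L.~Tun\c{c}el. A comprehensive analysis of polyhedral lift-and-project methods. \emph{SIAM J. Discrete Math.} 30, 2016.

\bibitem[Au and Tun\c{c}el(2018)]{AT18} Y.~H. Au and L.~Tun\c{c}el. Elementary polytopes with high lift-and-project ranks for strong positive semidefinite operators. \emph{Discrete Optim.} 27, 2018.

\bibitem[Balas(1979)]{Bal79} E.~Balas. Disjunctive programming. \emph{Ann. Discrete Math.} 5, 1979.

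\bibitem[Balas et~al.(1993)]{BCC93} E.~Balas, S.~Ceria and G.~Cornu\'ejols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. \emph{Math. Program.} 58, 1993.

\bibitem[Benaloh(1986)]{Ben86} J.~C. Benaloh. Secret sharing homomorphisms: keeping shares of a secret secret. In \emph{CRYPTO}, 1986.

\bibitem[Bienstock and Zuckerberg(2004)]{BZ04} D.~Bienstock and M.~Zuckerberg. Subset algebra lift operators for 0-1 integer programming. \emph{SIAM J. Optim.} 15, 2004.

\bibitem[Chan et~al.(2016)]{CLRS16} S.~O. Chan, J.~R. Lee, P.~Raghavendra and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM} 63, 2016.

\bibitem[Cornu\'ejols and Patil(2026)]{CP26} G.~Cornu\'ejols and V.~Patil. A hereditary property of cutting plane procedures. arXiv:2609.02038, 2026.

\bibitem[Dey and Pokutta(2014)]{DP14} S.~S. Dey and S.~Pokutta. Design and verify: a new scheme for generating cutting-planes. \emph{Math. Program.} 145, 2014.

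\bibitem[Eisenbrand et~al.(2026)]{EFRW26} F.~Eisenbrand, S.~Fiorini, L.~Rohwedder and J.~Wei. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222, 2026.

\bibitem[Filmus and Mossel(2019)]{FM19} Y.~Filmus and E.~Mossel. Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} 175, 2019. Numbering as in arXiv:1507.02713.

\bibitem[Fiorini et~al.(2015)]{FMPTW15} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary and R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.

\bibitem[Fiorini et~al.(2021)]{FHW21} S.~Fiorini, T.~Huynh and S.~Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. \emph{Math. Program.} 190, 2021.

\bibitem[Gouveia et~al.(2013)]{GPT13} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

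\bibitem[Grigoriev(2001)]{Gri01} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.

\bibitem[Kothari and Lin(2026)]{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[Kothari et~al.(2017)]{KMR17} P.~K. Kothari, R.~Meka and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.

\bibitem[Kurpisz et~al.(2017)]{KLM17} A.~Kurpisz, S.~Lepp\"anen and M.~Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. \emph{Math. Oper. Res.} 42, 2017.

\bibitem[Lasserre(2001)]{Las01} J.~B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In \emph{IPCO}, 2001.

\bibitem[Laurent(2003)]{Lau03} M.~Laurent. A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0-1 programming. \emph{Math. Oper. Res.} 28, 2003.

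\bibitem[Lee et~al.(2015)]{LRS15} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015. Numbering as in arXiv:1411.6317.

\bibitem[Lov\'asz and Schrijver(1991)]{LS91} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions and 0-1 optimization. \emph{SIAM J. Optim.} 1, 1991.

\bibitem[Mastrolilli(2020)]{Mas20} M.~Mastrolilli. High degree sum of squares proofs, Bienstock--Zuckerberg hierarchy, and Chv\'atal--Gomory cuts. \emph{SIAM J. Optim.} 30, 2020.

\bibitem[Pokutta and Schulz(2010)]{PS10} S.~Pokutta and A.~S. Schulz. On the rank of cutting-plane proof systems. In \emph{IPCO}, 2010.

\bibitem[Sherali and Adams(1990)]{SA90} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 1990.

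\bibitem[Sherali et~al.(1998)]{SAD98} H.~D. Sherali, W.~P. Adams and P.~J. Driscoll. Exploiting special structures in constructing a hierarchy of relaxations for 0-1 mixed integer problems. \emph{Oper. Res.} 46, 1998.

\bibitem[Yannakakis(1991)]{Yan91} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.

\end{thebibliography}

\end{document}
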